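\documentclass[11pt]{article}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\whbeta}{\widehat\beta}
\newcommand{\nrm}[1]{|\!|\!|#1|\!|\!|}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Non-negative Unbiased Estimation of the Reciprocal\\ and Other Functions of a Mean Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $Z$ be a random positive semidefinite $d\times d$ matrix, with $d\ge2$. We determine the functions $f\ge0$ for which $f(\ee Z)$ has an unbiased, positive semidefinite estimator built from a random number of iid copies of $Z$. If the estimator must work for every integrable $Z$, the condition is that $f$ be monotone on $d\times d$ matrices in the sense of Loewner. If it must work for every $Z\preceq I$, the condition is that $f$ be either zero or lower semicontinuous with $f(x)\ge cx(1-x)$ for some $c>0$. In particular, $(\ee Z)^2$ has no such estimator. For the reciprocal mean, with $Z\preceq I$ and $\kappa=\|(\ee Z)^{-1}\|<\infty$, we construct one with expected cost $O(n)$ and relative variance $O(\kappa/n)$ for $n\ge\kappa$, uniformly in $d$. With a suitably vanishing step size it is asymptotically normal, and at each distribution its expected time variance product tends to the smallest value that any non-negative unbiased estimator can have.
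\end{abstract}

\section{Introduction}
\label{sec:intro}
Randomized truncation has made it routine to estimate non-linear functions of an expectation without bias; see \cite{RG15}, \cite{BCG15} and \cite{CCS24}. It is much harder to keep the estimate non-negative when the target is \citep{JT15}. Many expectations met in simulation, such as covariances, Fisher informations and Hessians, are matrices. Non-negative then means positive semidefinite, and an estimate without this property cannot serve as a covariance or as a preconditioner.

Our starting point is the estimator of $\beta=1/\ee Z$ introduced by \cite{BCG15} and analysed by \cite{MKJ19},
\begin{equation}
\label{eqn:product}
\frac{w}{q_N}\prod_{i=1}^N(1-wZ_i),\qquad q_k=\pp(N=k)>0 .
\end{equation}
It is non-negative if $0\le Z\le1$ and $0<w\le1$. \cite{MKJ19} show that, under the variance-minimizing law of $N$, its expected time variance product decreases to $\mathrm{Var}\,Z/(\ee Z)^4$ as $w\searrow0$, and that its limit law is Laplace.

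For matrices, \eqref{eqn:product} is still unbiased, but symmetrizing it does not make it non-negative for any $w$. Indeed, let $P_1,P_2$ be rank-one projections that do not commute. If $k$ samples equal $I-P_1$ and the next $k$ equal $I-P_2$, the product tends to $P_1P_2$ as $k\to\infty$, and the symmetric part of this limit has a negative eigenvalue. We ask when non-negativity can be recovered, for an arbitrary function of the mean, and what it costs for the reciprocal. The results are as follows.
\begin{itemize}
\item For $d\ge2$ and inputs $0\preceq Z\preceq I$, we find all functions that have a non-negative unbiased estimator, and all that have one with values between $0$ and $I$. Scalar theory allows a zero of any finite order at an endpoint. Matrices allow order at most one.
\item For $d\ge2$ and arbitrary integrable $Z\succeq0$, the estimable functions are exactly the non-negative matrix monotone functions of order $d$.
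\item For continuous operator monotone functions we give an explicit estimator. When $\ee\|Z\|^2<\infty$, it has finite variance and expected cost for a subclass that includes $x/(1+x)$ and $\log(1+x)$.
\item For $0\preceq Z\preceq I$ with invertible mean, we give a positive definite unbiased estimator of $(\ee Z)^{-1}$ whose error bounds do not involve $d$. Matching lower bounds hold at every distribution: for the order of the sample size, and for the exact limiting time variance product.
\end{itemize}

{\em Background:} \cite{KO94} proved that a coin of unknown bias $x$ can be turned into a coin of non-constant bias $f(x)$ exactly when $f$ is continuous and $\min(f,1-f)\ge\varepsilon\min(x,1-x)^k$ for some $\varepsilon>0$ and $k$. Versions with values in polytopes are given by \cite{NPS20}. The work closest to ours is that of \cite{JT15} on scalar inputs. On $[0,1]$, they show that a continuous $f\not\equiv0$ has a non-negative unbiased estimator exactly when $f\ge\varepsilon\min(x,1-x)^k$ for some $\varepsilon>0$ and $k$. On $[0,\infty)$, they show that $f$ must be increasing and that power series with non-negative coefficients are estimable. Our necessity proofs start from their coupling.

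For matrix inversion, truncated sums of the products in \eqref{eqn:product} are used by \cite{ABH17}, and the bias of inverted sketches is studied by \cite{DLDM21}. For rank-one $Z$, determinantal sampling removes this bias and keeps non-negativity, using at least $d$ samples \citep{DWH22}. \cite{Kahale24} debiases averaged stochastic gradient descent for least squares, where no sign constraint arises. For scalar ratios, also without a sign constraint, \cite{DJKW24} obtain unbiased estimators that are asymptotically as efficient as the biased one.

{\em Organization of the paper:} Section~\ref{sec:exist} contains the characterizations, and Section~\ref{sec:impl} the explicit estimator for unbounded inputs. Section~\ref{sec:recip} treats the reciprocal mean, and Section~\ref{sec:conc} concludes. The proofs are in Appendix~\ref{sec:proofs}.

\section{Existence of the Estimators}
\label{sec:exist}
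The input $Z$ is a real symmetric $d\times d$ matrix with mean $A=\ee Z$. We write $\preceq$ for the semidefinite order and $\|\cdot\|$ for the Euclidean or operator norm. The matrix $f(A)$ is defined by applying $f$ to the eigenvalues of $A$.

An {\em estimator} reads iid copies $Z_1,Z_2,\dots$ of $Z$, may use independent random numbers, stops at an almost surely finite time $N$, and returns a symmetric matrix $T$. It is {\em non-negative and unbiased} on a class of distributions if $T\succeq0$ almost surely and $\ee T=f(A)$ under every member of the class.

\begin{theorem}
\label{thm:bounded}
Let $d\ge2$, and consider the class of all distributions with $0\preceq Z\preceq I$.
\begin{itemize}
\item[(i)] A function $f:[0,1]\to[0,\infty)$, not identically zero, has a non-negative unbiased estimator if and only if it is lower semicontinuous and $f(x)\ge cx(1-x)$ for some $c>0$.
\item[(ii)] A non-constant $f:[0,1]\to[0,1]$ has an unbiased estimator with $0\preceq T\preceq I$ if and only if it is continuous and $\min(f(x),1-f(x))\ge cx(1-x)$ for some $c>0$.
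\end{itemize}
In both cases one procedure serves for all $d$, and its sample size is independent of the data.
\end{theorem}

\begin{remark}[Matrix Bernoulli factories]
If $0\preceq T\preceq I$ and $U$ is uniform on $(0,1)$, the spectral projection of $T$ for $(U,1]$ has conditional mean $T$. Part (ii) therefore says when random projections with mean $A$ can be turned into a random projection with mean $f(A)$. The simplest scalar factory, which multiplies two coins to get $f(x)=x^2$, has no counterpart even for $d=2$. By part (i), allowing unbounded outputs does not help.
\end{remark}

A function $f$ on $[0,\infty)$ is {\em $d$-monotone} if $0\preceq A\preceq A'$ implies $f(A)\preceq f(A')$ for $d\times d$ matrices. It is {\em operator monotone} if this holds for every $d$.

\begin{theorem}
\label{thm:loewner}
Let $d\ge2$, and consider the class of all distributions with $Z\succeq0$ and $\ee\|Z\|<\infty$. A function $f:[0,\infty)\to[0,\infty)$ has a non-negative unbiased estimator if and only if it is $d$-monotone. If $f$ is operator monotone, one procedure serves for all $d$.
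\end{theorem}

\begin{remark}[Comparison with scalars]
A $2$-monotone function on $[0,\infty)$ is concave. Of the power series that work for scalars, only the affine ones therefore survive. In particular, the non-negative Poisson estimator of $\exp(\ee Z)$ has no matrix version for unbounded inputs. On the other hand, $(\ee Z)^{1/2}$ and $\log(I+\ee Z)$ are estimable. In both theorems, $x^\alpha$ with $\alpha>0$ is estimable exactly when $\alpha\le1$.
\end{remark}

\section{An Implementation}
\label{sec:impl}
The proof of Theorem~\ref{thm:loewner} uses polynomial approximation and gives no control of the variance. Here we construct an explicit estimator from products like \eqref{eqn:product}. By the theorem of \cite{Loewner34} (see \citealp[Chapter V]{Bhatia97}), every continuous operator monotone $f\ge0$ on $[0,\infty)$ has the form
\begin{equation}
\label{eqn:loewner}
f(x)=f(0)+bx+\int_{(0,\infty)}\frac{x}{x+s}\,\nu(\mathrm ds),\qquad b\ge0,\quad m_\nu:=\int\frac{\nu(\mathrm ds)}{1+s}<\infty,
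\end{equation}
with $\nu$ a positive measure. Everything thus reduces to one reciprocal, $g(A)=I-(I+A)^{-1}$.

Write $[Z]_t=\min(1,t/\|Z\|)\,Z$, with $[0]_t=0$. The estimator of $g(A)$ is built in three steps.
\begin{enumerate}
\item Draw a sample $Z_0$, and let $\tau$ be uniform on $[0,\|Z_0\|]$. From a second sample, generate an independent copy $\tau'$ of $\tau$. Put $K=2+\lfloor2\|Z_0\|\rfloor$.
\item For $\alpha=1,\dots,K$, independently, let $G_\alpha$ be geometric on $\{0,1,\dots\}$ with mean $1+\tau$. Let $\Pi_\alpha$ be a product of $G_\alpha$ factors $I-[Z_i]_\tau/(1+\tau)$, each from a fresh sample.
\item With $\bar\Pi$ the average of the $\Pi_\alpha$, return
\[
\widehat g=I-\frac{\bar\Pi+\bar\Pi^\top}{2}+\frac{\ind(\tau\ge\tau')}{K(K-1)}\sum_{\alpha\ne\alpha'}\Pi_\alpha^\top Z_0\Pi_{\alpha'} .
\]
\end{enumerate}

\begin{theorem}
\label{thm:impl}
Let $d\ge1$, $Z\succeq0$ and $\ee\|Z\|<\infty$.
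\begin{itemize}
\item[(i)] We have $\widehat g\succeq0$, $\ee\widehat g=g(A)$, $\ee\|\widehat g\|^2\le4\,\ee\|Z\|^2$ and $\ee N\le\ee(2+\|Z\|)^2$.
\item[(ii)] Let $f$ be as in \eqref{eqn:loewner} with $\nu\ne0$. Draw $S$ from $\nu(\mathrm ds)/(m_\nu(1+s))$, and let $\widehat g_S$ be $\widehat g$ computed from the inputs $Z_i/S$. Then $f(0)I+bZ_0+m_\nu(1+S)\widehat g_S$ is non-negative and unbiased for $f(A)$. Its variance and expected cost are finite if $\ee\|Z\|^2<\infty$ and $\nu$ vanishes near $0$.
\end{itemize}
\end{theorem}

The condition on $\nu$ holds for $\log(1+x)$, and for $(x+\varepsilon)^\alpha$ with $\varepsilon>0$ and $0<\alpha<1$.

\section{An Estimator of the Reciprocal Mean and Its Properties}
\label{sec:recip}
The reciprocal is decreasing, so the argument for Theorem~\ref{thm:loewner} excludes it when the inputs have no upper bound. In this section $d\ge1$, $0\preceq Z\preceq I$, and $A$ is invertible. Put $\beta=A^{-1}$ and $\kappa=\|\beta\|$, and define
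\[
V(T)=\ee\big[(T-\beta)A(T-\beta)\big],\qquad \Sigma=\beta\,\ee\big[(Z-A)\beta(Z-A)\big]\beta .
\]
Then $v^\top V(T)v$ is the mean squared error, in the energy norm, of $Tv$ as a solution of $Ay=v$. We say that the {\em relative variance} is at most $\varepsilon$ if $V(T)\preceq\varepsilon\beta$; for $d=1$ this is the usual notion. Since $\ee(Z-A)^2\preceq A$, we have $\Sigma\preceq\kappa\beta$.

Fix $w\in(0,1]$ and an even $L\ge2$. Let $a_0=a_L=1/2$, and $a_k=1$ for $0<k<L$. A {\em window} consists of $L$ samples. With $C_k=I-wZ_k$, $Y_0=a_0I$ and $Y_k=C_kY_{k-1}+a_kI$, it produces
\[
B=Y_L,\qquad \Omega=\sum_{k=1}^LY_{k-1}^\top(I-C_k^2)Y_{k-1},\qquad H=C_{L/2}\cdots C_1 .
\]
{\em Level} $j\ge0$ uses $K_j=2(j+1)(j+2)+1$ independent windows, indexed by $\alpha$ modulo $K_j$. For each of them, let $\Pi_\alpha$ be a product of $jL/2$ further independent factors $I-wZ_i$. Put $X_\alpha=\Pi_\alpha B_\alpha$, $X_\alpha^+=H_{\alpha+1}X_\alpha$, $s_j=1/(2j+2)$, and
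\[
W_j=\frac{1}{K_j(K_j-1)}\sum_{\alpha\ne\alpha'}X_\alpha^\top X_{\alpha'}
+\frac1{K_j}\sum_\alpha\Big(s_jX_\alpha^\top X_\alpha-s_{j+1}(X_\alpha^+)^\top X_\alpha^+\Big).
\]
Level $0$ is always computed. It uses $n=5L$ samples; let $\bar Z_n$ be their mean and $\bar\Omega$ the mean of its five matrices $\Omega_\alpha$. Draw $J\in\{0,1,\dots\}$ with $\pp(J=j)=q_j=\frac w2e^{-\sqrt j}$ for $j\ge1$; these numbers sum to less than $w$. If $J\ge1$, compute level $J$ from fresh samples. The estimator is
\begin{equation}
\label{eqn:est}
\whbeta_n(w)=\frac w2I+\frac wL\Big(\frac{\bar\Omega}2+W_0+\ind(J\ge1)\frac{W_J}{q_J}\Big).
\end{equation}

The first sum in $W_j$ estimates one block of the geometric series for $\beta$. It is a square with its diagonal removed. The second sum restores the diagonal, and the means of these corrections telescope over $j$. In effect, the single chain of factors in \eqref{eqn:product} is replaced by a star. The positivity of products of contractions along a tree goes back to \cite{Bozejko89}.

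\begin{theorem}
\label{thm:recip}
Let $0\preceq Z\preceq I$ with $A$ invertible. There is an absolute constant $c_0$ such that the following hold.
\begin{itemize}
\item[(i)] $\whbeta_n(w)\succeq\frac w2I$, $\ee\whbeta_n(w)=\beta$, and $\whbeta_n(w)$ has finite variance.
\item[(ii)] The sample size $N$ is independent of the data, has finite moments of all orders, and satisfies $n\le\ee N\le(1+c_0w)n$.
\item[(iii)] If $nw^2\ge\kappa$, then
\[
\whbeta_n(w)=\beta-\beta(\bar Z_n-A)\beta+R,\qquad\text{where}\quad \ee[RAR]\preceq c_0\,w\,\frac\kappa n\,\beta .
\]
\end{itemize}
In particular, $w=1$ gives relative variance at most $2(1+c_0)\kappa/n$ whenever $n\ge\kappa$. For $w=n^{-1/3}$ and a fixed distribution, as $n\to\infty$, we have $\ee N\cdot V(\whbeta_n(w))\to\Sigma$, and $\sqrt n(\whbeta_n(w)-\beta)$ converges in distribution to a centred Gaussian matrix with the covariance of $\beta Z\beta$.
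\end{theorem}

Neither choice of $w$ requires knowledge of $\kappa$. The next theorem shows that the limit $\Sigma$ and the order $\kappa$ of the sample size cannot be improved, even by adaptive stopping.

\begin{theorem}
\label{thm:lower}
Let $T$ be non-negative and unbiased for $\beta$ under all distributions with $0\preceq Z\preceq I$ and $A$ invertible. At any such distribution for which $\ee N$ and $\ee\|T\|^2$ are finite:
\begin{itemize}
\item[(i)] $\ee N\cdot V(T)\succeq\Sigma$;
\item[(ii)] if $\kappa>2$ and $v$ is a unit vector with $\beta v=\kappa v$, then $\ee N\cdot\ee(v^\top Tv)^2\ge\frac\kappa8(v^\top\beta v)^2$.
\end{itemize}
\end{theorem}

\begin{remark}[Comparison with the plug-in estimator]
The Gaussian limit in Theorem~\ref{thm:recip} is that of $\bar Z_n^{-1}$. Unbiasedness and non-negativity together thus leave asymptotic confidence regions unchanged. For finite $n$, the plug-in estimator has no guarantee that is uniform in $d$. If $Z$ is diagonal with independent fair Bernoulli entries, then $\kappa=2$, but $\bar Z_n$ is singular with probability tending to one as $d\to\infty$.
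\end{remark}

\section{Conclusion}
\label{sec:conc}
For $d\ge2$ we have classified the functions of a mean matrix that admit non-negative unbiased estimators, both for bounded inputs and for integrable non-negative inputs. For the reciprocal of a bounded input, the estimator \eqref{eqn:est} is optimal to first order, and its error bounds are the same in every dimension. Theorems~\ref{thm:bounded} and~\ref{thm:loewner} concern existence only. We have not determined which of the estimable functions also allow finite variance and finite expected cost; Theorem~\ref{thm:impl} gives a sufficient condition.

\appendix
\section{Appendix}
\label{sec:proofs}
We write $\pm X\preceq Y$ for $-Y\preceq X\preceq Y$. We use the single-term device of \cite{RG15} as follows. If $\Delta_1,\Delta_2,\dots$ are non-negative statistics with fixed sample sizes, and $\pp(J=k)=q_k>0$ independently of the data, then $\Delta_J/q_J$ is non-negative with mean $\sum_k\ee\Delta_k$.

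\subsection{Two lemmas}
The first lemma is the coupling of \cite{JT15}.

\begin{lemma}
\label{lem:dom}
If $T$ is a non-negative estimator and $P=(1-\delta)P_0+\delta P_1$ with $0\le\delta<1$, then $\ee_PT\succeq\ee_{P_0}[(1-\delta)^NT]$.
\end{lemma}
\begin{proof}
Start from an iid $P_0$ sequence, and replace each term independently with probability $\delta$ by a draw from $P_1$. Run the estimator on both sequences with the same random numbers. The outputs agree if none of the $N$ terms read in the first run was replaced. Otherwise the second output is still non-negative.
\end{proof}

For a polynomial $\pi(x)=\sum_rc_rx^r$ and $m\ge\max(1,\deg\pi)$, define the U-statistic $U_m[\pi]$ by replacing $x^r$ with the average of $Z_{i_1}\cdots Z_{i_r}$ over all ordered $r$-tuples of distinct indices in $\{1,\dots,m\}$. It is symmetric and has mean $\pi(A)$.

\begin{lemma}
\label{lem:ustat}
There is a constant $c_\pi$, independent of $d$ and $m$, such that any matrices $0\preceq Z_1,\dots,Z_m\preceq I$ with average $\bar Z$ satisfy
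\[
\pm\big(U_m[\pi]-\pi(\bar Z)\big)\preceq\frac{c_\pi}m\,\bar Z(I-\bar Z).
\]
\end{lemma}
\begin{proof}
The difference $\Delta=U_m[\pi]-\pi(\bar Z)$ is linear in $\pi$ and vanishes for affine $\pi$. Let each of $\phi,\psi$ be one of the functions $x$ and $1-x$. Dividing by $\phi\psi$ shows that $\pi$ is an affine function plus a linear combination of terms $\phi(x)x^{r-2}\psi(x)$ with $r\ge2$.

For one such term, let $i_1,\dots,i_r$ be independent uniform indices, and put
\[
\Xi=\phi(Z_{i_1})Z_{i_2}\cdots Z_{i_{r-1}}\psi(Z_{i_r}).
\]
Let $\mathcal R$ be the event that some index repeats. The term contributes $\pp(\mathcal R)(\ee[\Xi\mid\mathcal R^c]-\ee[\Xi\mid\mathcal R])$ to $\Delta$, and $\pp(\mathcal R)\le r^2/m$. Moreover,
\[
|u^\top\Xi v|\le\|\phi(Z_{i_1})^{1/2}u\|\,\|\psi(Z_{i_r})^{1/2}v\| .
\]
Under either conditioning, $i_1$ and $i_r$ are each uniform. The Cauchy--Schwarz inequality thus gives a constant $c$ such that, for all four pairs $(\phi,\psi)$,
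\[
|u^\top\Delta v|\le\frac cm\,\|\phi(\bar Z)^{1/2}u\|\,\|\psi(\bar Z)^{1/2}v\| .
\]
Split $v=v_0+v_1$ along the spectral subspaces of $\bar Z$ for $[0,\frac12]$ and $(\frac12,1]$. Using $x$ for $v_0$ and $1-x$ for $v_1$, we get
\[
|v^\top\Delta v|\le\frac cm\big(\|\bar Z^{1/2}v_0\|+\|(I-\bar Z)^{1/2}v_1\|\big)^2\le\frac{4c}m\,v^\top\bar Z(I-\bar Z)v .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bounded}}
{\em Necessity in (i).} Apply Lemma~\ref{lem:dom} with $P_0$ the point mass at $yI$ and $P_1$ the point mass at $0$ or $I$, choosing $\delta$ so that the mean is $xI$. This gives $f(x)I\succeq\ee_{P_0}[(1-\delta)^NT]$. As $x\to y$ we have $\delta\to0$, so $f$ is lower semicontinuous. Every $x\in(0,1)$ is reached with $\delta<1$. Taking $y$ with $f(y)>0$ therefore shows that $f>0$ on $(0,1)$.

We claim that $f(x)\ge cx$ on $[0,\frac12]$ for some $c>0$. If $f(0)>0$, this follows from lower semicontinuity. Suppose that $f(0)=0$. Let $P_0$ be the point mass at $\frac12ee^\top$ for a unit vector $e$. Under $P_0$, $T$ has mean $f(\frac12)ee^\top\ne0$, so it is almost surely a non-negative multiple of $ee^\top$. Hence $\ee_{P_0}[2^{-N}T]=h\,ee^\top$ with $h>0$.

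For $\varphi\in[0,\pi/2]$, choose orthonormal $\eta,\xi$ with $e=\eta\cos\varphi+\xi\sin\varphi$; this is where $d\ge2$ is used. Put $u=\eta\cos\varphi-\xi\sin\varphi$, and let $P_1$ be the point mass at $\frac12uu^\top$. The mean of $\frac12(P_0+P_1)$ is
\[
A=\tfrac12\cos^2\!\varphi\;\eta\eta^\top+\tfrac12\sin^2\!\varphi\;\xi\xi^\top .
\]
Lemma~\ref{lem:dom} gives $f(\frac12\sin^2\varphi)=\xi^\top f(A)\xi\ge h\sin^2\varphi$. Since $h$ does not depend on $\varphi$, the claim follows. Replacing $Z$ by $I-Z$ gives the bound on $[\frac12,1]$.

{\em Sufficiency in (i).} Let $\omega(x)=x^i(1-x)^j$, where $i=\ind(f(0)=0)$ and $j=\ind(f(1)=0)$. On $\{\omega>0\}$, the function $\phi=f/\omega$ is lower semicontinuous and bounded below by some $\gamma>0$. Set $\phi=\gamma$ at the zeros of $\omega$. Then $\phi$ is lower semicontinuous on $[0,1]$, so it is the increasing limit of continuous functions $\phi_k\ge\gamma$, $k\ge1$.

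Choose polynomials $p_k$ within $\gamma2^{-k-2}$ of $\phi_k-\gamma2^{-k}$, and put $p_0=0$. Then $p_k>p_{k-1}$ on $[0,1]$, and $f=\sum_k\pi_k$ with $\pi_k=\omega\,(p_k-p_{k-1})$. Each $\pi_k$ is at least a positive multiple of $x(1-x)$. By Lemma~\ref{lem:ustat}, $U_m[\pi_k]\succeq0$ for some $m=m_k$. The single-term device completes the construction.

{\em Part (ii).} Necessity follows from (i), applied to $f$ and to $1-f$. For sufficiency we adapt the iteration of \cite{KO94}. Let $\mathcal K$ be the class of continuous functions that satisfy the inequality in (ii) for some $c>0$. We first show that for $f\in\mathcal K$, with constant $c$, there is a polynomial $\pi\in\mathcal K$ with $\pi\le3f$ and $1-\pi\le3(1-f)$.

Near each endpoint, replace $f$ by $cx(1-x)$, by $1-cx(1-x)$, or by its value at that endpoint, according as that value is $0$, $1$, or neither. Gluing with a partition of unity gives a continuous $\phi$, polynomial near both endpoints, with
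\[
\phi\le2f,\qquad 1-\phi\le2(1-f),\qquad \min(\phi,1-\phi)\ge cx(1-x).
\]
If $\ell$ is the affine interpolant of $\phi$ at $0$ and $1$, then $(\phi-\ell)/(x(1-x))$ extends continuously to $[0,1]$. So some polynomial $\pi$ satisfies $|\pi-\phi|\le\frac c2x(1-x)$, and this $\pi$ has the required properties.

Now $f=\frac14\pi+\frac34f_1$, where $f_1\ge f/3$ and $1-f_1\ge(1-f)/3$, so that $f_1\in\mathcal K$. Iterating gives $f=\sum_{k\ge0}\frac14(\frac34)^k\pi_k$ with polynomials $\pi_k\in\mathcal K$. By Lemma~\ref{lem:ustat}, $0\preceq U_{m_k}[\pi_k]\preceq I$ for suitable $m_k$. Return this statistic with probability $\frac14(\frac34)^k$. \qed

\subsection{Proof of Theorem~\ref{thm:loewner}}
{\em Necessity.} Let $0\preceq A\preceq A'$. Apply Lemma~\ref{lem:dom} to the point masses at $A$ and at $A+(A'-A)/\delta$. The mixture has mean $A'$, and letting $\delta\searrow0$ gives $f(A')\succeq f(A)$.

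{\em Sufficiency.} Subtracting $f(0)$, we may assume that $f(0)=0$ and $f\not\equiv0$. We recall the standard proof that $f$ is concave \citep{Mathias90}. For $x,y>0$, the symmetric $2\times2$ matrix with diagonal entries $z=(x+y)/2$ and off-diagonal entries $(x-y)/2$ has eigenvalues $x$ and $y$. For each $\varepsilon>0$ it lies below $\mathrm{diag}(z+\varepsilon,t)$ when $t$ is large. Comparing first diagonal entries gives $f(x)+f(y)\le2f(z+\varepsilon)$. The right-continuous version of $f$ is therefore monotone and midpoint concave, hence concave and continuous on $(0,\infty)$, and so equal to $f$ there. In particular, $f(1)>0$.

Define
\[
f_k(x)=f(x+1/k)-f(1/k)+f(0+)\frac{kx}{1+kx}.
\]
Each $f_k$ is continuous, concave and $d$-monotone, and $f_k(x)/x$ extends continuously to $x=0$. By concavity, $f_k$ increases pointwise to $f$. Choose $k_0$ with $\gamma=f_{k_0}(1)>0$. For $k\ge k_0$, put $\delta_k=\gamma2^{k_0-k-2}$, and choose a polynomial $\pi_k$ with
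\[
|\pi_k(x)-f_k(x)|\le\frac{\delta_kx}{2k},\qquad 0\le x\le k .
\]

Given $m$ samples, let $S_k$ be the average of the $[Z_i]_k$, and let $T_k$ be $U_m[\pi_k]$ computed from the $[Z_i]_k$. Note that $S_k\preceq S_{k+1}$, $S_k\preceq kS_1$ and $S_1\preceq I$. Lemma~\ref{lem:ustat}, applied to the matrices $[Z_i]_k/k$, gives a deterministic $m_k$ such that
\[
\pm\big(T_k-f_k(S_k)\big)\preceq\delta_kS_1\qquad\text{for } m\ge m_k .
\]
Since $3\delta_k-3\delta_{k+1}=\delta_k+\delta_{k+1}$, a common sample of size $\max(m_k,m_{k+1})$ gives
\[
(T_{k+1}-3\delta_{k+1}S_1)-(T_k-3\delta_kS_1)\succeq f_{k+1}(S_{k+1})-f_k(S_k)\succeq0 .
\]
Also $T_{k_0}-3\delta_{k_0}S_1\succeq f_{k_0}(S_1)-\gamma S_1\succeq0$, by monotonicity and concavity.

The means of these non-negative statistics have partial sums $\pi_k(A_k)-3\delta_kA_1=f_k(A_k)+o(1)$, where $A_k=\ee[Z]_k$ increases to $A$. For $l\le k$ we have $f_l(A_k)\preceq f_k(A_k)\preceq f(A)$. Letting $k\to\infty$ and then $l\to\infty$ shows that the sums tend to $f(A)$. The single-term device now gives the estimator. Its definition does not involve $d$. \qed

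\subsection{Proof of Theorem~\ref{thm:impl}}
Each $\Pi_\alpha$ is a contraction, and $\|Z_0\|\le(K-1)/2$. Therefore
\begin{align*}
\frac1{K(K-1)}\sum_{\alpha\ne\alpha'}\Pi_\alpha^\top Z_0\Pi_{\alpha'}
&=\bar\Pi^\top Z_0\bar\Pi-\frac1{K(K-1)}\sum_\alpha(\Pi_\alpha-\bar\Pi)^\top Z_0(\Pi_\alpha-\bar\Pi)\\
&\succeq-\frac1{2K}\sum_\alpha(\Pi_\alpha-I)^\top(\Pi_\alpha-I)\ \succeq\ -\Big(I-\frac{\bar\Pi+\bar\Pi^\top}2\Big).
\end{align*}
The matrix in the last bracket is non-negative, so $\widehat g\succeq0$ for either value of the indicator.

Let $A_t=\ee[Z]_t$ and $R_t=(I+A_t)^{-1}$. Summing a geometric series gives $\ee[\Pi_\alpha\mid Z_0,\tau,\tau']=R_\tau$. Thus
\begin{equation}
\label{eqn:gmean}
\ee\widehat g=\ee g(A_\tau)+\ee\big[\ind(\tau\ge\tau')R_\tau Z_0R_\tau\big].
\end{equation}
The map $t\mapsto A_t$ is Lipschitz, with derivative $\dot A_t=\ee[Z/\|Z\|;\,\|Z\|>t]$ almost everywhere. Hence, for $0\le t\le\infty$,
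\[
g(A_t)=\int_0^tR_r\dot A_rR_r\,\mathrm dr=\ee\big[\ind(\tau<t)R_\tau Z_0R_\tau\big].
\]
It follows that $\ee g(A_\tau)=\ee g(A_{\tau'})=\ee[\ind(\tau<\tau')R_\tau Z_0R_\tau]$. Substituting in \eqref{eqn:gmean} gives $\ee\widehat g=\ee[R_\tau Z_0R_\tau]=g(A)$.

The last term of $\widehat g$ has norm at most $\|Z_0\|$. Further, $\|I-\Pi_\alpha\|\le\tau G_\alpha/(1+\tau)$, whose conditional second moment is at most $3\tau^2$, and $3\,\ee\tau^2=\ee\|Z\|^2$. Minkowski's inequality gives $\ee\|\widehat g\|^2\le4\,\ee\|Z\|^2$. Finally,
\[
\ee N=2+\ee\big[K(1+\|Z_0\|/2)\big]\le\ee(2+\|Z\|)^2 .
\]
This proves (i). Part (ii) follows by conditioning on $S$ and using \eqref{eqn:loewner}, because $1/S$ and $(1+S)/S$ are bounded when $\nu$ vanishes near $0$. \qed

\subsection{Proof of Theorem~\ref{thm:recip}}
Part (ii) is immediate from $N=n+\ind(J\ge1)K_JL(1+J/2)$. Put $M=I-wA$ and $D_k=Z_k-A$. Since $Z^2\preceq Z$,
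\begin{equation}
\label{eqn:basic}
\ee D_k^2\preceq A,\qquad I-C_k^2\succeq wZ_k,\qquad \ee C_k^2\preceq I-wA\preceq(1-w/\kappa)I .
\end{equation}

{\em Step 1: sign and mean.} We have $(X_\alpha^+)^\top X_\alpha^+\preceq X_\alpha^\top X_\alpha$ and $s_j-s_{j+1}=1/(K_j-1)$. Hence
\[
K_j(K_j-1)W_j\succeq\Big(\sum_\alpha X_\alpha\Big)^\top\Big(\sum_\alpha X_\alpha\Big)\succeq0 .
\]
As $\Omega\succeq0$, this gives $\whbeta_n(w)\succeq\frac w2I$.

Let $p(z)=\sum_ka_kz^k$ and $F(z)=\sum_{k,l}a_ka_lz^{|k-l|}$. The weights $a_k$ are symmetric about $L/2$ and sum to $L$. Their translates by multiples of $L$ add up to $1$ at every integer. For $0\le z<1$, therefore,
\begin{equation}
\label{eqn:identity}
L\,\frac{1+z}{1-z}=\sum_{k=0}^La_k\sum_{l\in\mathbb Z}z^{|k-l|}=F(z)+2\sum_{j\ge0}z^{jL}p(z)^2 .
\end{equation}
In a window, $Y_k=\sum_{l\le k}a_lC_k\cdots C_{l+1}$, so $\ee B=p(M)$. The recursion for $Y_k$ gives
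\[
Y_k^\top Y_k-Y_{k-1}^\top C_k^2Y_{k-1}=a_k(Y_k+Y_k^\top)-a_k^2I .
\]
Summing over $k$, we obtain
\begin{equation}
\label{eqn:energy}
Q:=B^\top B+\Omega=\sum_{k=0}^L\big(a_k(Y_k+Y_k^\top)-a_k^2I\big),\qquad \ee Q=F(M).
\end{equation}

Let $\Gamma_j=\ee X_\alpha^\top X_\alpha$ at level $j$, so that $0\preceq\Gamma_j\preceq L^2I$. Since $H_{\alpha+1}$ is independent of $X_\alpha$, the matrix $X_\alpha^+$ at level $j$ has the law of $X_\alpha$ at level $j+1$. Thus
\[
\ee W_j=M^{jL}p(M)^2+s_j\Gamma_j-s_{j+1}\Gamma_{j+1}.
\]
Here $s_0\Gamma_0=\frac12\ee B^\top B$ and $s_j\Gamma_j\to0$. By \eqref{eqn:energy} and \eqref{eqn:identity},
\[
\ee\whbeta_n(w)=\frac w2I+\frac wL\Big(\frac{F(M)}2+\sum_{j\ge0}M^{jL}p(M)^2\Big)=w(I-M)^{-1}=\beta .
\]

For the rest of the proof, fix $v$ with $v^\top\beta v=1$. Put $\lambda=wL/\kappa$, and write $\nrm{\xi}^2=\ee[\xi^\top A\xi]$ for a random vector $\xi$. By \eqref{eqn:identity}, $F(M)\preceq(2L/w)\beta$. With \eqref{eqn:basic} and \eqref{eqn:energy}, this gives
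\begin{equation}
\label{eqn:apriori}
\ee\|Bv\|^2+w\sum_{k=1}^L\nrm{Y_{k-1}v}^2\le\frac{2L}w .
\end{equation}

{\em Step 2: the decaying terms.} We use a replace-one argument, as in \cite{BE02}. Let $u$ be a bounded random vector that depends on a window and on further independent variables. Let $u^{(l)}$ be obtained by replacing $Z_l$ with an independent copy. We claim that
\begin{equation}
\label{eqn:replace}
\nrm{B^\top u}^2\le3L\Big(\frac1w\ee\|u\|^2+\sum_{l=1}^L\ee\|u-u^{(l)}\|^2\Big).
\end{equation}
Put $x_l=C_{l+1}\cdots C_Lu$. Then $B^\top u=\sum_la_lx_l$, so $\nrm{B^\top u}^2\le L\sum_la_l\nrm{x_l}^2$. For $l\ge1$, the vector $x_l'=C_{l+1}\cdots C_Lu^{(l)}$ has the law of $x_l$ and is independent of $Z_l$. Hence
\[
\nrm{x_l}^2=\ee\|Z_l^{1/2}x_l'\|^2\le2\,\ee[x_l^\top Z_lx_l]+2\,\ee\|u-u^{(l)}\|^2 .
\]
By \eqref{eqn:basic}, $w\,x_l^\top Z_lx_l\le\|x_l\|^2-\|x_{l-1}\|^2$, and these differences sum to at most $\|u\|^2$. Together with $\nrm{x_0}^2\le\ee\|u\|^2$, this proves \eqref{eqn:replace}.

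Now let $B$ and $B'$ come from independent windows. Let $\Theta$ be a contraction, independent of both, with $\ee\Theta^\top\Theta\preceq\theta I$. Replacing $Z_l$ by $Z_l'$ changes $Bv$ by $wC_L\cdots C_{l+1}(Z_l-Z_l')Y_{l-1}v$. By \eqref{eqn:basic} and \eqref{eqn:apriori}, the mean squares of these changes sum to at most $4L$. Applying \eqref{eqn:replace} to $u=\Theta Bv$ and to $u=\Theta B'v$ yields
\begin{equation}
\label{eqn:decay}
\nrm{\tfrac wLB^\top\Theta Bv}^2\le18\,\theta,\qquad \nrm{\tfrac wLB^\top\Theta B'v}^2\le6\,\theta .
\end{equation}
By \eqref{eqn:basic}, a product $\Pi$ of $jL/2$ independent factors satisfies $\ee\Pi^\top\Pi\preceq e^{-j\lambda/2}I$. Every product occurring in $W_j$ thus has one of the two forms in \eqref{eqn:decay}, with $\theta=e^{-j\lambda/2}$. For $j\ge1$, Minkowski's inequality gives $\nrm{\frac wLW_jv}\le5e^{-j\lambda/4}$. Consequently,
\begin{equation}
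\label{eqn:tail}
\nrm{\ind(J\ge1)\tfrac{w}{Lq_J}W_Jv}^2\le\frac{50}w\sum_{j\ge1}e^{\sqrt j-j\lambda/2}<\infty .
\end{equation}
The other terms of \eqref{eqn:est} are bounded, so (i) is proved.

{\em Step 3: linearization of one window.} We show that
\begin{equation}
\label{eqn:linear}
\frac w2(Q-\ee Q)v=-\sum_{k=1}^L\beta D_k\beta v+L\,\zeta,\qquad \nrm{\zeta}^2\le\frac\kappa L\Big(4w+\frac6\lambda\Big).
\end{equation}
The argument follows the analysis of averaged stochastic approximation \citep{PJ92,BM13}. Reversing the window turns $\sum_ka_kY_k$ into its transpose. By \eqref{eqn:energy}, it is therefore enough to prove \eqref{eqn:linear} with $w\sum_ka_k(Y_k-\ee Y_k)v$ on the left.

Put $\Phi_k=w\sum_{i=k}^La_iM^{i-k}$ and $r_k=wY_kv-\beta v$. From
\[
Y_k-\ee Y_k=M(Y_{k-1}-\ee Y_{k-1})-wD_kY_{k-1}
\]
we find that the remainder is
\[
L\,\zeta=\sum_{k=1}^L\big((\beta-\Phi_k)D_k\beta v-\Phi_kD_kr_{k-1}\big),
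\]
a sum of martingale differences. The matrix $\Phi_k$ is a function of $A$, with $0\preceq\Phi_k\preceq\beta$ and $\beta-\Phi_k\preceq(1-w/\kappa)^{L-k}\beta$. Using $\beta\preceq\kappa I$ and \eqref{eqn:basic}, we get
\begin{equation}
\label{eqn:mart}
L^2\nrm{\zeta}^2\le2\kappa\Big(\frac\kappa w+\sum_{k=0}^{L-1}\nrm{r_k}^2\Big).
\end{equation}

For $1\le k<L$ we have $r_k=C_kr_{k-1}-wD_k\beta v$. Also $\|r_0\|^2\le\|\beta v\|^2\le\kappa$. Define, for $1\le k\le L$,
\[
r_k'=C_kr_{k-1}',\quad r_0'=r_0,\qquad r_k''=C_kr_{k-1}''-wD_k\beta v,\quad r_0''=0,
\]
so that $r_k=r_k'+r_k''$ for $k<L$. The vector $r_{k-1}''$ has mean zero and is independent of $Z_k$. So \eqref{eqn:basic} gives
\[
\ee\|r_k'\|^2\le\ee\|r_{k-1}'\|^2-w\nrm{r_{k-1}'}^2,\qquad
\ee\|r_k''\|^2\le\ee\|r_{k-1}''\|^2-w\nrm{r_{k-1}''}^2+w^2 .
\]
Summing yields $\sum_{k<L}\nrm{r_k}^2\le2\kappa/w+2wL$. With \eqref{eqn:mart}, this proves \eqref{eqn:linear}.

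{\em Step 4: conclusion.} At level $0$, let $Q_{\alpha\alpha'}$ be the matrix $Q$ of the window of length $2L$ formed by window $\alpha$ followed by window $\alpha'$ in reverse order. Splitting the weights in \eqref{eqn:energy} between the two halves gives
\[
Q_{\alpha\alpha'}=Q_\alpha+Q_{\alpha'}+B_\alpha^\top B_{\alpha'}+B_{\alpha'}^\top B_\alpha .
\]
Since $K_0=5$, it follows that
\[
\frac{\bar\Omega}2+W_0=\frac1{10}\sum_\alpha Q_\alpha+\frac1{20}\sum_{\alpha<\alpha'}(Q_{\alpha\alpha'}-Q_\alpha-Q_{\alpha'})-\frac1{20}\sum_\alpha B_\alpha^\top H_{\alpha+1}^\top H_{\alpha+1}B_\alpha .
\]
Centre each term, multiply by $w/L$, and apply \eqref{eqn:linear} with lengths $L$ and $2L$. The linear parts of the first sum add up to $-\beta(\bar Z_n-A)\beta v$. Those of the second sum cancel. The third sum is bounded by \eqref{eqn:decay} with $\theta=e^{-\lambda/2}$, and level $J$ by \eqref{eqn:tail}. As the estimator is unbiased and centring does not increase $\nrm{\cdot}$,
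\[
\nrm{Rv}^2\le c\,\Big(\frac\kappa L\Big(w+\frac1\lambda\Big)+\frac1w\sum_{j\ge1}e^{\sqrt j-j\lambda/2}\Big)
\]
for an absolute constant $c$.

If $nw^2\ge\kappa$, then $1/\lambda\le5w\le5$. Up to absolute constants, the series is then at most $e^{-\lambda/2}$, hence at most $\lambda^{-4}$, hence at most $w^3/\lambda=w^2\kappa/L$. This proves (iii).

The linear term in (iii) satisfies $\nrm{\beta(\bar Z_n-A)\beta v}^2=v^\top\Sigma v/n\le\kappa/n$, which gives the claim for $w=1$. For $w=n^{-1/3}$, eventually $nw^2\ge\kappa$. Then $\sqrt nR\to0$ in $L^2$ and $\ee N/n\to1$. The remaining claims follow from this and the central limit theorem for $\bar Z_n$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Part (i) is an information inequality of the type of \cite{Wolfowitz47}. Non-negativity replaces the usual assumption that one may differentiate under the expectation.

Let $P$ be the law of $Z$, and let $h$ satisfy $|h|\le1$ and $\ee h(Z)=0$. For $|\theta|\le\frac12$, the law $P_\theta=(1+\theta h)P$ belongs to the class. Put $S=\sum_{i\le N}h(Z_i)$. By Wald's identities, $S$ is centred and square integrable. The likelihood ratio $\Lambda=\prod_{i\le N}(1+\theta h(Z_i))$ satisfies
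\[
\Lambda\ge1+\log\Lambda\ge1+\theta S-\theta^2N .
\]
Fix a vector $v$ and $\varepsilon>0$. Let $Y=v^\top Tv\ge0$ and $Y_\theta=\min(Y,\varepsilon/|\theta|)$. Since $\ee Y^2<\infty$, we have $\ee Y-\ee Y_\theta=o(\theta)$ and $\ee[Y_\theta S]\to\ee[YS]$ as $\theta\to0$. Therefore
\[
\ee_{P_\theta}Y\ge\ee[Y_\theta\Lambda]\ge\ee Y+\theta\,\ee[YS]-\varepsilon|\theta|\,\ee N+o(\theta).
\]
By unbiasedness, the left side has derivative $-v^\top\ee[h(Z)\Psi(Z)]v$ at $\theta=0$, where $\Psi(Z)=\beta(Z-A)\beta$. Let $\theta\to0$ from both sides, and then let $\varepsilon\to0$. As $v$ is arbitrary and the matrices are symmetric,
\[
\ee[(T-\beta)S]=-\ee[h(Z)\Psi(Z)] .
\]
By scaling, this holds for every bounded centred $h$. Taking for $h$ the coordinates of $A\Psi(\cdot)v$ gives
\[
\ee\Big[\Big(\sum_{i\le N}\Psi(Z_i)v\Big)^\top A(T-\beta)v\Big]=-v^\top\Sigma v .
\]
Wald's second identity gives $\nrm{\sum_{i\le N}\Psi(Z_i)v}^2=\ee N\cdot v^\top\Sigma v$. The Cauchy--Schwarz inequality now proves (i).

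For (ii), let $Y=v^\top Tv$ for the stated eigenvector, so that $\ee Y=\kappa$. Apply Lemma~\ref{lem:dom} with $P_0=P$, $P_1$ the point mass at $I$, and $\delta=2/\kappa$. Under the mixture, $Y$ has mean at most $1/\delta=\kappa/2$. Hence $\ee[Y(1-(1-\delta)^N)]\ge\kappa/2$. Since $(1-(1-\delta)^N)^2\le\delta N$, the Cauchy--Schwarz inequality gives $\ee N\cdot\ee Y^2\ge\kappa^3/8$. \qed

\end{document}
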